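# The Memory Cost of Exact Unlearning for Gibbs Supervised Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of bits that must be stored to unlearn data exactly from a Gibbs algorithm, without access to the retained data, is determined. Consider $n$ data points of $b$ bits, a regularization factor $\lambda$, and possibly nonconvex losses of smoothness $s\ge0$ on $d$-dimensional models. Except when it amounts to polylogarithmically many data points, the minimax expected memory is, up to constant factors,
$$\min\{nb,\ (b/\lambda^2)^{d/(2s+d)}\}.$$
This memory yields a model with exactly the retrained distribution, for every reference measure and any number of deletions. It remains necessary when an error of $1/4$ in total variation is allowed. In particular, Bayesian posteriors with $b\asymp\log n$ can always be unlearned from $o(n)$ bits if and only if $s>d/2$. For strongly convex losses, the trade-off between memory and number of deletions is obtained up to logarithmic factors. Both results rest on a sampling theorem: for any loss in $[0,1]$ and in any dimension, an exact draw from a Gibbs measure can be produced from $e/\lambda^2$ random data points on average, selected before the reference measure and the deletions are known.

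## I. Introduction

A data holder that must honor erasure requests has to decide, at training time, what to keep. Unlearning is *exact* when the updated model is distributed as a model retrained on the remaining data [1], [2]. General exact methods keep the dataset and retrain in part [3], [4]. Newton-type methods need little memory, but they are approximate and rely on convexity [5], [6].

Gibbs algorithms appear to avoid this dilemma. Bermudez, Perlaza and Esnaola [7], [8] showed that tilting the trained Gibbs measure by the loss on the deleted data gives precisely the retrained measure; see [9] for the Bayesian case. The retained data enter only through the trained measure. However, that measure determines the empirical risk function up to a constant, and for a generic loss this function determines the dataset. The identity therefore leaves open whether the retained data can actually be discarded.

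This work answers that question with matching achievability and converse bounds. The decoder only has to produce a model with the correct distribution, and this requires far less information than describing the distribution. The optimal code stores a coarse approximation of the empirical risk and a small random subsample. The subsample is used to cancel the approximation error exactly.

Memory lower bounds for unlearning have been obtained for realizability testing [10] and for learners such as thresholds [11]. The bounds here concern the Gibbs distribution and are attained with zero error. Compressed posteriors based on polynomial statistics [12], coresets [13], or subsamples with control variates [14] are in general approximate. The minibatch Markov chains in [15], [16] have the correct stationary law, but reach it only asymptotically and keep reading the dataset. The exponential Bernoulli race [17] is exact for a finite set of $m$ models, using $O(\lambda^{-4}m^2\log(m/\lambda))$ adaptively requested samples. The sampler below has no dependence on the model set and fixes its samples in advance, which is what permits discarding the others. It combines the Poisson augmentation of Zhang and De Sa [15] with coupling from the past [18], in the form of Murdoch and Green [19]. The converses use Hadamard queries, as in reconstruction attacks [20]. For $s=0$, the rate parallels that of frequency sketches [21].

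Section II fixes the setting, and Section III collects the required facts about Gibbs measures. Section IV states and proves the results. Section V discusses their scope.

## II. Supervised Machine Learning

The set of models is $\mathcal M=[0,1]^d$. Data points, that is, pairs of a pattern and a label, belong to a set $\mathcal Z$ with $2^b$ elements. The loss of a model $\theta$ on $\zeta\in\mathcal Z$ is $\ell_\zeta(\theta)\in[0,1]$, a Borel function of $\theta$. For a dataset $\boldsymbol z\in\mathcal Z^n$ and a set of positions $U\subseteq[n]=\{1,\dots,n\}$, let
$$\mathsf L_{\boldsymbol z}=\frac1n\sum_{i=1}^n\ell_{z_i},\qquad \mathsf L_{\boldsymbol z,U}=\frac1n\sum_{i\notin U}\ell_{z_i}.$$
Throughout, $n\ge2$, $b\ge2\log_2n$, and $\Lambda=\ln(nb)$.

**Definition 1 (Smoothness).** For $s>0$, let $q=\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the functions on $\mathcal M$ whose partial derivatives of orders $0,\dots,q$ are bounded by one, and whose partial derivatives of order $q$ are $(s-q)$-Hölder with constant one. The class $\mathcal H^0$ consists of all Borel functions bounded by one. A loss is *$s$-smooth* if every $\ell_\zeta$ is in $\mathcal H^s$. It is *$\alpha$-strongly convex* if every $\ell_\zeta-\frac\alpha2|\cdot|^2$ is convex.

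The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $s$ and $d$, and on $\alpha$ when strong convexity is assumed.

Given a function $\varphi$ on the unit cube and a cube $B$, let $\varphi_B$ be its copy rescaled to $B$ and extended by zero. Fix an infinitely differentiable $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on $[1/4,3/4]^d$.

**Lemma 1.** Let $\varphi$ be a fixed infinitely differentiable function with compact support in $(0,1)^d$. Let $f=\delta\sum_By_B\varphi_B$, where $|y_B|\le1$ and the cubes $B\subseteq\mathcal M$ have side $h$ and disjoint interiors. Then $f\in C\delta h^{-s}\mathcal H^s$, and the Hessian of $f$ has norm at most $C\delta h^{-2}$.

*Proof:* The supports are disjoint, so derivatives of order $j$ are bounded by $C_j\delta h^{-j}$. The Hölder condition follows from the bounds of orders $q$ and $q+1$, together with $\min\{1,x\}\le x^{s-q}$. ∎

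## III. Gibbs Algorithms

**Definition 2.** For a probability measure $R$ and a bounded Borel function $f$, the Gibbs measure $\mathsf G(R,f)$ is the probability measure whose density with respect to $R$ is proportional to $e^{-f}$.

Adding a constant to $f$ has no effect, and
$$\mathsf G(\mathsf G(R,f),g)=\mathsf G(R,f+g).\tag{1}$$

Given a reference probability measure $Q$ and $\lambda\in(0,1)$, the Gibbs algorithm draws a model from $\mathsf G(Q,\mathsf L_{\boldsymbol z}/\lambda)$. This measure solves empirical risk minimization with relative entropy regularization (ERM-RER). After the positions in $U$ are deleted, the retrained measure is
$$P_{\boldsymbol z,U}=\mathsf G(Q,\mathsf L_{\boldsymbol z,U}/\lambda).\tag{2}$$
This is the Gibbs algorithm on the retained data with factor $n\lambda/(n-|U|)$, as in [7, Theorem 1]. If $\lambda=1/n$ and $\ell$ is a negative log-likelihood up to terms not depending on $\theta$, it is the Bayesian posterior.

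The following standard estimate is used for convex losses.

**Lemma 2.** Let $V$ be continuous and $\gamma$-strongly convex on $\mathcal M$, with minimizer $\theta^\star$. Let $\Theta$ have Lebesgue density proportional to $e^{-V/\lambda}$. Then $|\Theta-\theta^\star|$ is stochastically dominated by $\sqrt{\lambda/\gamma}\,|\xi|$, where $\xi$ is standard Gaussian in $\mathbb R^d$.

*Proof:* For a unit vector $u$, the function $t\mapsto V(\theta^\star+tu)-\gamma t^2/2$ is convex and minimal at $t=0$, hence nondecreasing. Given the direction $u$, the density of the radius thus has a nonincreasing ratio to $t^{d-1}e^{-\gamma t^2/(2\lambda)}$. This implies the domination. ∎

## IV. Main Results

**Definition 3 (Unlearning code).** A code consists of a randomized encoder and a randomized decoder, with no shared randomness. The encoder maps $\boldsymbol z$ to a word $W$ in a prefix-free set of binary words. The decoder maps $(W,U,\boldsymbol z_U)$ to a model.

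The code is a *$(k,\varepsilon)$-code* if, for every $\boldsymbol z$ and every $U$ with $|U|\le k$, the law of this model is within $\varepsilon$ of $P_{\boldsymbol z,U}$ in total variation. Its size is $\max_{\boldsymbol z}\mathbb E|W|$, where $|W|$ is the length of $W$. The infimum of the sizes of $(k,\varepsilon)$-codes is denoted by $S_{k,\varepsilon}(\ell,Q)$.

Thus $S_{n,0}$ is the memory needed for exact unlearning of arbitrary subsets. The main result determines its worst case.

**Theorem 1.** Let $s\ge0$ and
$$r=\min\{nb,\ (b/\lambda^2)^{d/(2s+d)}\}.$$

(a) For every $s$-smooth loss and every $Q$, $\;S_{n,0}(\ell,Q)\le C(r+b)$.

(b) If $r\ge Cb\Lambda^4$, there exist an $s$-smooth loss and a $k\le Cn\Lambda^2\sqrt{b/r}$ such that, for uniform $Q$, $\;S_{k,1/4}(\ell,Q)\ge cr$.

In the minimax sense, exactness therefore costs only a constant factor.

The rate also improves on the two natural approximate codes. Describing $\mathsf L_{\boldsymbol z}$ to uniform accuracy $\lambda$ by a net of $\mathcal H^s$ takes order $\lambda^{-d/s}$ bits [22]. A subsample that estimates it to accuracy $\lambda$ takes order $b\min\{n,\lambda^{-2}\}$ bits. For $s=d$ and $\lambda=1/n$, these costs are $n$ and $nb$, while Theorem 1 achieves zero error with order $(bn^2)^{1/3}$ bits.

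For $\lambda=1/n$ and $b\asymp\log n$, the minimax memory is $o(n)$ if and only if $s>d/2$. For $s<d/2$, it is a constant fraction of the size of the dataset.

Strong convexity removes this threshold in $s$ and produces a threshold in the number of deletions.

**Theorem 2.** Let $s\ge2$, $0<\alpha\le1/(8d)$, $\lambda\ge1/n$, $1\le k\le n/4$, and
$$r_k=\left(\frac b\lambda\Big(\frac kn\Big)^{2s-2}\right)^{d/(2s-2+d)}.$$

(a) Let the loss be $s$-smooth and $\alpha$-strongly convex. Let $Q$ have density $e^{-\psi}$, with $\psi$ convex and continuous. Then $S_{k,0}(\ell,Q)\le C(r_k+b)\Lambda^2$.

(b) If $r_k\ge Cb$, there exists such a loss for which, with uniform $Q$, $\;S_{k,1/4}(\ell,Q)\ge cr_k$.

For $\lambda=1/n$ and $b\asymp\log n$, polylogarithmic memory thus supports exact unlearning of $n^{1-1/(2s-2)}$ points, and any larger exponent requires polynomial memory. The threshold is $n^{1/2}$ for Lipschitz gradients and $n^{3/4}$ for Lipschitz Hessians.

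Variable length is essential in Definition 3, even for losses that are linear in $\theta$.

**Proposition 1.** Let $Q$ be uniform on two models $\theta^0,\theta^1$. Suppose that the numbers $\ell_\zeta(\theta^1)-\ell_\zeta(\theta^0)$, $\zeta\in\mathcal Z$, are linearly independent over the rationals. Then every $(\lfloor n/2\rfloor,0)$-code uses a word of length at least $\lfloor n/2\rfloor$.

*Proof:* Let $m=\lfloor n/2\rfloor$. Put fixed distinct symbols in the first $m$ positions. Let each of the next $m$ positions hold one of two symbols reserved for it, and fix any remaining position. For these $2^m$ datasets and the $2^m$ sets $U\subseteq[m]$,
$$P_{\boldsymbol z,U}(\{\theta^0\})=\frac1{1+x_{\boldsymbol z}y_U},$$
where $y_U$ is the odds factor of the positions in $[m]\setminus U$ and $x_{\boldsymbol z}$ is that of the positions after $m$. By linear independence, the $x_{\boldsymbol z}>0$ are distinct, and so are the $y_U>0$. Up to row scaling, this is a Cauchy matrix, so its rank is $2^m$. An exact code factors the matrix through its set of words. Hence there are at least $2^m$ words, and a prefix-free set of that size contains a word of length at least $m$. ∎

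### A. Proof of Theorem 1(a)

Achievability is derived from a general sampling theorem, in which $\mathcal M$ may be any measurable space.

Let $I$ be a finite set. Let $\mu_i\ge0$, not all zero, and $p_i\in(0,1)$ for $i\in I$, and put $\beta=\sum_i\mu_ip_i$. A *round* consists of two multisets $K,H$ of elements of $I$, with independent multiplicities
$$K_i\sim\mathrm{Poisson}\big(\mu_i(1-p_i)/p_i\big),\qquad H_i\sim\mathrm{Poisson}(\mu_i).$$
Given $(K,H)$, the round is declared *final* with probability $\pi(H)=\prod_i(1-p_i)^{H_i}$. The *record* is a sequence of independent rounds $(K^t,H^t)_{t\le T}$, stopped at the first final round. Its law depends only on $(\mu,p)$.

**Theorem 3.** The length $T$ is geometric with mean $e^\beta$, and the expected number of occurrences of $i$ in the record is $e^\beta\mu_i/p_i$.

For every probability measure $R$ and all measurable $g_i:\mathcal M\to[0,1]$, a model with law exactly $\mathsf G(R,\sum_i\mu_ig_i)$ can be generated from $R$, the record, and the pairs $(p_i,g_i)$ of the indices occurring in the record. The procedure does not use $\mu$. It makes at most $2T-1$ draws from measures
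$$R_J(\mathrm d\theta)\propto\prod_i(1-p_ig_i(\theta))^{J_i}\,R(\mathrm d\theta),$$
where each multiset $J$ is contained in one round.

*Proof:* The Poisson generating function gives $\mathbb E\,\pi(H)=e^{-\beta}$, so $T$ is geometric with mean $e^\beta$. A round contains $\mu_i/p_i$ copies of $i$ on average, and Wald's identity gives the expected count. Write $G=\mathsf G(R,\sum_i\mu_ig_i)$.

*An invariant kernel.* Given a model $\theta$ and a round $(K,H)$, form $E$ by keeping each copy of $i$ in $H$ independently with probability $1-g_i(\theta)$. For an unconditioned round, $J=K+E$ has independent Poisson multiplicities with means $(\mu_i/p_i)(1-p_ig_i(\theta))$. If $\theta\sim G$, the joint law of $(\theta,J)$ is proportional to
$$R(\mathrm d\theta)\,e^{-\sum_i\mu_ig_i(\theta)}\prod_ie^{\mu_ig_i(\theta)}\frac{(\mu_i/p_i)^{J_i}(1-p_ig_i(\theta))^{J_i}}{J_i!}.$$
The exponentials cancel, so the conditional law of $\theta$ given $J$ is $R_J$. Hence the kernel $\Gamma(\theta,\cdot)=\mathbb E\,R_{K+E}$ satisfies $G\Gamma=G$.

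*A minorization for every round.* Let $w=\prod_i(1-p_ig_i)^{E_i}$, $\bar w=\int w\,\mathrm dR_K$, and $\pi=\pi(H)$. Then $\pi\le w\le1$ everywhere, and therefore
$$R_{K+E}=(w/\bar w)R_K\ge\pi R_K.$$
The right-hand side does not depend on $\theta$, and $\pi$ does not depend on $R$ or on the $g_i$. If $\pi<1$, define the probability measure
$$\widetilde R=\frac{R_{K+E}-\pi R_K}{1-\pi}.$$
To draw from $\widetilde R$, draw $\theta'\sim R_K$ and return it with probability $(w(\theta')-\pi)/(1-\pi)$. Otherwise, return a fresh draw from $R_{K+E}$. The resulting density with respect to $R_K$ is
$$\frac{w-\pi}{1-\pi}+\frac{1-\bar w}{1-\pi}\cdot\frac w{\bar w}=\frac{w/\bar w-\pi}{1-\pi},$$
as required.

*The procedure.* Draw $\Theta_T\sim R_{K^T}$. For $t=T-1,\dots,1$, form $E$ from $\Theta_{t+1}$ and round $t$, and draw $\Theta_t\sim\widetilde R$. These rounds are not final, so $\pi<1$ almost surely. Return $\Theta_1$.

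Let $\nu=\mathbb E\,R_K$ and $\Gamma'(\theta,\cdot)=\mathbb E[\widetilde R\mid\text{the round is not final}]$. Since $K$ is independent of whether the round is final,
$$\Gamma(\theta,\cdot)=e^{-\beta}\nu+(1-e^{-\beta})\Gamma'(\theta,\cdot).$$
Thus $G=e^{-\beta}\nu+(1-e^{-\beta})G\Gamma'$, and iteration yields
$$G=\sum_{t\ge1}e^{-\beta}(1-e^{-\beta})^{t-1}\,\nu(\Gamma')^{t-1}.$$
Given $T=t$, the rounds are independent, with the last conditioned to be final and the others conditioned not to be. The conditional law of $\Theta_1$ is therefore $\nu(\Gamma')^{t-1}$, and $\Theta_1\sim G$. ∎

Suppose that the pair $(p_i,g_i)$ is specified by a prefix-free word of $b_i$ bits. Precede each entry of a multiset by a one, close each multiset by a zero, and use one bit per round to mark finality. The record then has a prefix-free description of expected length
$$e^\beta\Big(3+\sum_i(b_i+1)\mu_i/p_i\Big).\tag{3}$$

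**The case $s=0$.** Storing $\boldsymbol z$ always costs $nb$ bits, so only the second term in $r$ needs attention. Take $I=[n]$, $\mu_i=1/(n\lambda)$, $p_i=\lambda$ and $g_i=\ell_{z_i}$, and store $z_i$ for each occurrence of $i$. The decoder uses
$$R=\mathsf G\Big(Q,-\frac1{n\lambda}\sum_{i\in U}\ell_{z_i}\Big).$$
By (1), its output has law $P_{\boldsymbol z,U}$. This applies the tilt of [7] to the reference measure, before the stored data are used.

Here $\beta=1$. The memory holds $e/\lambda^2$ data points on average, and the decoder makes fewer than five draws on average, in any dimension. For an integer $x\ge1$, the first $x$ rounds of the unstopped sequence contain a Poisson number of points with mean $x/\lambda^2$. Hence more than $3x/\lambda^2$ points are stored with probability at most $(1-1/e)^x+e^{-x}$.

**The case $s>0$.** Let $r'=(b/\lambda^2)^{d/(2s+d)}$. Let $j_0$ be the least integer with $2^{j_0d}\ge r'$, and put $\delta=2^{-j_0s}$. Then
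$$2^{j_0d}\le2^dr',\qquad b\delta^2/\lambda^2\le r'.\tag{4}$$

Partition $\mathcal M$ into dyadic cubes of side $2^{-j}$. On each cube, let $\Pi_jf$ be the Taylor polynomial of $f$ of degree $q$ at the lower corner, and set $\Pi_{-1}=0$. For $f\in\mathcal H^s$, Taylor's theorem gives $\|f-\Pi_jf\|_\infty\le C_02^{-js}$.

On each cube of level $j\le j_0$, expand $\Pi_jf-\Pi_{j-1}f$ in the rescaled copies of the $\kappa=\binom{q+d}{d}$ monomials of degree at most $q$. This gives
$$\Pi_{j_0}f=\sum_ua_u(f)\phi_u,\qquad0\le\phi_u\le1,\qquad|a_u(f)|\le C2^{-j(u)s},$$
where $j(u)$ is the level of $u$ and each $a_u$ is linear. The last bound uses equivalence of norms on polynomials of degree at most $q$. Level $j$ has $\kappa2^{jd}$ functions, and at most $\kappa$ of them are nonzero at any point.

*First part of the memory.* Store $m=\lceil\delta^2/\lambda^2\rceil$ data points drawn uniformly with replacement, and let $\widehat{\mathsf L}$ be their average loss. With $\Delta_u=\lambda2^{j(u)-j_0}/(2\kappa)$, write
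$$a_u(\mathsf L_{\boldsymbol z}-\widehat{\mathsf L})/\Delta_u=v_u+y_u,\qquad v_u\in\mathbb Z,\quad y_u\in[0,1),$$
and store the integers $v_u$. The left-hand side has mean zero and standard deviation at most $C2^{(s+1)(j_0-j(u))}$. An integer $v$ has a prefix-free description of length $2\log_2(1+|v|)+O(1)$. By Jensen's inequality and (4), the expected cost of this part is at most
$$bm+C\sum_{j\le j_0}2^{jd}(1+j_0-j)\le C(r'+b).$$
It determines the function $F=\Pi_{j_0}\widehat{\mathsf L}+\sum_u\Delta_uv_u\phi_u$, and
$$\mathsf L_{\boldsymbol z}=F+\sum_u\Delta_uy_u\phi_u+(\mathsf L_{\boldsymbol z}-\Pi_{j_0}\mathsf L_{\boldsymbol z}).\tag{5}$$

*Second part of the memory.* Given the first part, store a record with two kinds of indices, one for each remainder in (5).

- For a binary vector $\omega=(\omega_u)$, let $\mu_\omega$ be its probability under independent Bernoulli$(y_u)$ coordinates. Let $p_\omega=1/2$ and $g_\omega=\lambda^{-1}\sum_u\Delta_u\omega_u\phi_u$. The choice of $\Delta_u$ ensures $0\le g_\omega\le1$. Such an index is specified by $C2^{j_0d}$ bits.
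- For $i\in[n]$, let $\mu_i=a/n$ and $p_i=1/(1+a)$, where $a=2C_0\delta/\lambda$. Let $g_i=\frac12+(\ell_{z_i}-\Pi_{j_0}\ell_{z_i})/(a\lambda)$, which lies in $[0,1]$. Such an index is specified by $z_i$ and one bit for its kind.

Then $\beta\le3/2$. By (3) and (4), the expected cost is at most $C(2^{j_0d}+ba(1+a))\le C(r'+b)$. By (5), the sum of $\mu g$ over all indices equals $(\mathsf L_{\boldsymbol z}-F)/\lambda+a/2$. The decoder applies Theorem 3 with
$$R=\mathsf G\Big(Q,\ \frac F\lambda-\frac1{n\lambda}\sum_{i\in U}\ell_{z_i}\Big).$$
By (1), the output has law $P_{\boldsymbol z,U}$ for every value of the first part. ∎

### B. Proof of Theorem 1(b)

Both converses hide a random matrix in the dataset and read its Hadamard transform through deletion requests.

Let $b'$ be the largest power of two not exceeding $b/2$. Let $N\le n/2$ be a power of two, and let $A$ be an $N\times N$ Hadamard matrix. Let $X$ be uniform on $\{\pm1\}^{N\times b'}$, with rows $X_j$, and put $Y=AX/\sqrt N$. The entries of $Y$ are indexed by $v\in\mathcal V=[N]\times[b']$. Each is a normalized sum of independent signs, so
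$$|Y_v|\le\sqrt N,\qquad\mathbb Ee^{tY_v}\le e^{t^2/2},\qquad\mathbb E|Y_v|\ge1/\sqrt3.\tag{6}$$
The last bound follows from $\mathbb EY_v^2=1$, $\mathbb EY_v^4\le3$, and Hölder's inequality.

Reserve in $\mathcal Z$ a *message symbol* $(j,x)$ for each $j\in[N]$ and $x\in\{\pm1\}^{b'}$. Since $n\le2^{b/2}$, these take at most half of $\mathcal Z$, and at least $n$ other symbols remain. The dataset $\boldsymbol z(X)$ contains
$$m=\lfloor n/(2N)\rfloor\ge n/(4N)$$
copies of each $(j,X_j)$. Its other entries, at least $n/2$ in number, do not depend on $X$.

**Lemma 3.** Suppose that for each $v\in\mathcal V$ there are a fixed set $U_v$ of at most $k$ non-message positions and a fixed Borel test $t_v:\mathcal M\to\{\pm1\}$ such that
$$\mathbb E\big[\,|Y_v|\;P_{\boldsymbol z(X),U_v}(t_vY_v<0)\big]\le1/16.\tag{7}$$
Then $S_{k,1/4}(\ell,Q)\ge Nb'/128$.

*Proof:* Take a $(k,1/4)$-code of finite size. Let $\widehat Y_v(W)\in[-1,1]$ be the mean of $t_v$ under the decoder's output for the request $U_v$, given $W$. The deleted data do not depend on $X$, so this is a function of $W$ alone. Given $X$, the probability that the decoded model satisfies $t_vY_v<0$ exceeds the probability in (7) by at most $1/4$. Hence
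$$\mathbb E[Y_v\widehat Y_v(W)]\ge\tfrac12\mathbb E|Y_v|-\tfrac18\ge\tfrac18.$$
Since $A/\sqrt N$ is orthogonal, for each fixed word $w$ the sum $\sum_vY_v\widehat Y_v(w)$ is a linear form in $X$ with squared norm at most $Nb'$. The Donsker–Varadhan inequality, applied as in [23] to one eighth of this sum, gives in nats
$$I(X;W)\ge\frac18\cdot\frac{Nb'}8-\frac{Nb'}{2\cdot8^2}=\frac{Nb'}{128}.$$
Finally, $I(X;W)\le H(W)\le\mathbb E|W|$ by Kraft's inequality. ∎

Let $c_1\le1/2$ be a small constant. Choose the largest power of two $N$ such that $Nb\le c_1r$ and $2Nb'$ is a power of $2^d$. Under the hypothesis of Theorem 1(b), it exists and satisfies $2^{-d}c_1r/b\le N\le n/2$.

Partition $\mathcal M$ into $2Nb'$ cubes of side $h=(2Nb')^{-1/d}$, labeled by $(v,\sigma)\in\mathcal V\times\{\pm1\}$. Identify $\mathcal V$ with $\{0,1\}^D$, where $D=\log_2(Nb')$, and let $\mathrm{dist}$ denote Hamming distance. Set
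$$\tau=2^{d+4},\qquad\gamma=\ln D+\frac{\tau^2}2+2,\qquad\delta=\frac{2\tau n\lambda}{m\sqrt N}\le8\tau\lambda\sqrt N.$$

Every symbol has a loss of the form $\delta(1-\sum_{B\in\mathcal S}\chi_B)$, for a set $\mathcal S$ of cubes:

- For the message $(j,x)$, the set contains the cubes $((u,t),\sigma)$ with $\sigma=A_{uj}x_t$.
- For a *selector* $(l,y)\in[D]\times\{0,1\}$, it contains the cubes $(v,\sigma)$ for which bit $l$ of $v$ equals $y$.
- For all other symbols, called *null*, it is empty.

Since
$$\delta h^{-s}\le8\tau\lambda b^{-1/2}(Nb)^{(2s+d)/(2d)}\le8\tau\sqrt{c_1},$$
Lemma 1 shows that this loss is $s$-smooth when $c_1$ is small.

The dataset contains $m'=\lceil\gamma n\lambda/\delta\rceil$ copies of each selector and is completed with copies of one null symbol. Let $k=Dm'$. Because $D,\gamma\le C\Lambda$ and $n\lambda/\delta\le n/\sqrt N$,
$$k\le C\Lambda^2n/\sqrt N\le Cn\Lambda^2\sqrt{b/r}.$$
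When the constant in the hypothesis $r\ge Cb\Lambda^4$ is large enough, $2k\le n/2$, so the selectors fit.

The request $U_v$ deletes the $k$ selector entries that disagree with the bits of $v$. Then $\mathsf L_{\boldsymbol z,U_v}/\lambda$ equals a constant minus $\sum_BE_B\chi_B$, where
$$E_{(v',\sigma)}=\tau(\sqrt N+\sigma Y_{v'})+\frac{\delta m'}{n\lambda}\big(D-\mathrm{dist}(v,v')\big)\ge0.$$
The integral of $e^{E_B\chi_B}$ over $B$ lies between $2^{-d}h^de^{E_B}$ and $h^de^{E_B}$. Comparison with the cube $(v,\operatorname{sign}Y_v)$ therefore gives
$$P_{\boldsymbol z,U_v}\big(\text{cube }(v',\sigma)\big)\le2^d\exp\big(\tau\sigma Y_{v'}-\tau|Y_v|-\gamma\,\mathrm{dist}(v,v')\big).$$

Let $t_v$ equal $\sigma$ on each cube $(v',\sigma)$. It can err only outside the cube $(v,\operatorname{sign}Y_v)$. Summing over the other cubes, and using $xe^{-\tau x}\le1/(e\tau)$ and (6), bounds the left-hand side of (7) by
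$$\frac{2^d}{e\tau}\Big(1+2e^{\tau^2/2}\big((1+e^{-\gamma})^D-1\big)\Big)\le\frac{2^d}{e\tau}(1+4e^{-2})\le\frac1{16}.$$
Lemma 3 yields $S_{k,1/4}\ge Nb'/128\ge cr$. ∎

This loss can be taken to come from a likelihood. Give every symbol except one unused symbol the probability $\eta2^{-b}e^{-\ell_\zeta(\theta)}$, and give that symbol the remainder. For a small constant $\eta$, its negative log-probability is also $s$-smooth.

### C. Proof of Theorem 2

Write $\rho=k/n$.

**Achievability.** The code first locates the retrained measure and then applies Theorem 3 locally.

For $|U|\le k$, the function $\mathsf L_{\boldsymbol z,U}+\lambda\psi$ is $(\alpha/2)$-strongly convex. Denote its minimizer by $\theta_{\boldsymbol z,U}$. If $\theta'$ minimizes the sum of this function and a continuously differentiable $f$, adding the two optimality conditions gives
$$|\theta'-\theta_{\boldsymbol z,U}|\le2|\nabla f(\theta')|/\alpha.\tag{8}$$
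In particular, every $\theta_{\boldsymbol z,U}$ lies in the ball of radius $2\sqrt d\rho/\alpha$ around $\theta_{\boldsymbol z,\emptyset}$.

Let $h$ be the largest power of two not exceeding $(\rho^d\lambda/b)^{1/(2s-2+d)}$. Then
$$(\rho/h)^d\le2^dr_k,\qquad bh^{2s-2}/\lambda\le r_k,\qquad\ln(1/h)\le C\Lambda.$$
Let $\mathcal B$ be the set of dyadic cubes of side $h$ that meet this ball. It has at most $C(1+r_k)$ elements.

Let $T_{B,\zeta}$ be the Taylor polynomial of $\ell_\zeta$ of degree $q$ at the lower corner of $B$, with coefficients rounded to multiples of $h^s$. Put $f_{B,\zeta}=\ell_\zeta-T_{B,\zeta}$. On $\mathcal M$, the gradient of $f_{B,\zeta}$ is $C$-Lipschitz, and
$$|\nabla f_{B,\zeta}(\theta)|\le C\Big(h+\inf_{\theta'\in B}|\theta-\theta'|\Big)^{s-1}.\tag{9}$$

There is a list of $\lceil C\Lambda h^{2s-2}/\lambda\rceil$ data points whose average of $\nabla f_{B,\zeta}(\theta)$ is within $\sqrt\lambda$ of the average over $\boldsymbol z$, for all $B\in\mathcal B$ and $\theta\in B$. Indeed, a random list has this property with positive probability. This follows from (9), Hoeffding's inequality, and a union bound over $c\sqrt\lambda$-nets of the cubes, which have at most $(nb)^C$ points in total.

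Let $W_0(\boldsymbol z)$ consist of the lexicographically first such list, the set $\mathcal B$, and the polynomials $\sum_iT_{B,z_i}$ for $B\in\mathcal B$. This deterministic summary takes at most $C(r_k+b)\Lambda$ bits. It determines $\nabla\mathsf L_{\boldsymbol z}$ to within $\sqrt\lambda$ on the cubes of $\mathcal B$.

Given a request, the decoder takes the first dataset $\boldsymbol z'$ with $W_0(\boldsymbol z')=W_0(\boldsymbol z)$ and $\boldsymbol z'_U=\boldsymbol z_U$. It sets $\hat\theta=\theta_{\boldsymbol z',U}$, which lies in a cube $B\in\mathcal B$. Applying (8) with $f=\mathsf L_{\boldsymbol z'}-\mathsf L_{\boldsymbol z}$ gives $|\hat\theta-\theta_{\boldsymbol z,U}|\le4\sqrt\lambda/\alpha$. Let
$$\mathcal N=\{\theta\in\mathcal M:|\theta-\hat\theta|\le t\},\qquad t=\min\{\sqrt d,\ C\sqrt{\lambda\Lambda}\}.$$
By Lemma 2, $P_{\boldsymbol z,U}(\mathcal N)\ge1-\eta$, where $\eta=1/(nb)$.

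By (9), $|f_{B,\zeta}-f_{B,\zeta}(\hat\theta)|\le a\lambda/2$ on $\mathcal N$, where $a=C(h+t)^{s-1}t/\lambda$. This number depends on neither $\boldsymbol z$ nor $U$. The encoder stores a record with $I=[n]$, $\mu_i=a/n$ and $p_i=1/(1+a)$, writing $z_i$ for each occurrence of $i$. Since $s\ge2$,
$$a^2\le C\Lambda h^{2s-2}/\lambda+C\Lambda^2,$$
so the expected cost of the record is at most $C(r_k+b)\Lambda^2$.

Theorem 3 allows the functions $g_i$ to be chosen after the record is drawn. The decoder uses
$$g_i=\frac12+\frac{f_{B,z_i}-f_{B,z_i}(\hat\theta)}{a\lambda}\ \text{ on }\mathcal N,\qquad R=\mathsf G\Big(Q(\cdot\mid\mathcal N),\ \frac{\sum_iT_{B,z_i}-\sum_{i\in U}\ell_{z_i}}{n\lambda}\Big),$$
with $g_i=0$ outside $\mathcal N$. Its output has law $P_{\boldsymbol z,U}(\cdot\mid\mathcal N)$.

The conditioning is removed by a rarely used exact correction, a familiar device in perfect sampling [24]. With probability $\eta$, the encoder stores all of $\boldsymbol z$ instead, which adds $O(1)$ expected bits. In that event the decoder computes $\mathcal N$ and draws from
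$$\eta^{-1}\big(P_{\boldsymbol z,U}-(1-\eta)P_{\boldsymbol z,U}(\cdot\mid\mathcal N)\big).$$
This is a probability measure because $P_{\boldsymbol z,U}(\mathcal N)\ge1-\eta$. The overall output law is $P_{\boldsymbol z,U}$.

**Converse.** Use the setting of Lemma 3, with $N$ the largest power of two such that $Nb\le c_1r_k$, for a small constant $c_1\le1/2$. The hypotheses $r_k\ge Cb$ and $\lambda\ge1/n$ imply
$$r_k\le nb,\qquad r_k^{(2s-2)/d}\le\rho^{2s-2}n/C.$$
Hence $N\le n/2$, $n\ge C$, and $r_k^{1/d}\le k/\sqrt n$. Put
$$M=\lceil(Nb')^{1/d}\rceil,\qquad y=\lfloor k/(dM)\rfloor,\qquad h=y/(n-k).$$
For $n\ge4d^2$, it follows that $y\ge1$, $h\ge\rho(Nb)^{-1/d}/(4d)$, and $Mh\le1/3$.

Let $o$ be the center of $\mathcal M$. Assign distinct vectors $w(v)\in\{0,\dots,M-1\}^d$ to the elements $v\in\mathcal V$. The cubes $B_v$ of side $h$ centered at $o_v=o-hw(v)$ lie in $\mathcal M$ and have disjoint interiors. Define
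$$f_0(\theta)=\tfrac12+\alpha|\theta-o|^2,\qquad\phi_v(\theta)=\frac{\theta_1-o_{v,1}}h\,\chi_{B_v}(\theta),\qquad\delta=\frac{16\sqrt\lambda\,nh}{m\sqrt N}.$$
The losses are as follows:

- The message $(j,x)$ has loss $f_0-\delta\sum_{v=(u,t)}A_{uj}x_t\phi_v$.
- Selector $l\in[d]$ has loss $f_0+2\alpha\theta_l$.
- Null symbols have loss $f_0$.

Since $\delta h^{-s}\le64\sqrt{N\lambda}\,h^{1-s}\le C\sqrt{c_1}$, Lemma 1 shows that this loss is $s$-smooth, $\alpha$-strongly convex, and valued in $[0,1]$ when $c_1$ is small.

The dataset contains $My\le k/d$ copies of each selector. Its remaining entries, at least $k$ in number, are null. The request $U_v$ leaves $yw_l(v)$ copies of selector $l$ and deletes enough null entries to make $|U_v|=k$. Up to a constant,
$$\mathsf L_{\boldsymbol z,U_v}(\theta)=(1-\rho)\alpha|\theta-o_v|^2-16\sqrt\lambda\,h\sum_{v'}Y_{v'}\phi_{v'}(\theta).$$

With $e_1$ the first coordinate vector, consider
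$$\theta^\star=o_v+\frac{8\sqrt\lambda\,Y_v}{(1-\rho)\alpha}\,e_1.$$
By (6), its distance to $o_v$ is at most $\delta/(3\alpha h)$, which is less than $h/4$ for small $c_1$. Thus $\chi_{B_v}=1$ near $\theta^\star$, the gradient of $\mathsf L_{\boldsymbol z,U_v}$ vanishes at $\theta^\star$, and $\theta^\star$ is the minimizer.

Let $t_v(\theta)=1$ if $\theta_1\ge o_{v,1}$, and $-1$ otherwise. An error requires $|\theta-\theta^\star|\ge8\sqrt\lambda|Y_v|/\alpha$. By Lemma 2, the mean of $|\theta-\theta^\star|$ under $P_{\boldsymbol z,U_v}$ is at most $\sqrt{2d\lambda/\alpha}$. Markov's inequality gives
$$|Y_v|\,P_{\boldsymbol z,U_v}(t_vY_v<0)\le\sqrt{2d\alpha}/8\le1/16.$$
Lemma 3 yields $S_{k,1/4}\ge Nb'/128\ge cr_k$. ∎

### D. Reweighting Data Points and Erasing the Memory

The encoder in Theorem 1(a) never uses $Q$, and its decoder may choose $R$ freely. The decoder may also multiply $F$ and all the $g_i$ by a number in $[0,1]$. The same memory therefore gives an exact draw from
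$$\mathsf G(Q',f+\mathsf L_{\boldsymbol z}/\lambda')$$
for every probability measure $Q'$, every bounded $f$, and every $\lambda'\ge\lambda$. This covers the insertion of new data and all the reweighted ERM-RER solutions of [7, Theorem 2]. A code built for $\lambda/2$ also covers retraining with the unchanged factor $\lambda$ after at most $n/2$ deletions.

Definition 3 constrains only the output. A simpler code removes the deleted data from the memory as well.

**Corollary 1.** Let $\phi_1,\dots,\phi_D$ be bounded Borel functions. Suppose that for every $\zeta$ there is an integer vector $v(\zeta)\in[-M,M]^D$ with $\|\ell_\zeta-\sum_jv_j(\zeta)\phi_j\|_\infty\le\delta$, where $\delta>0$. Then there is an $(n,0)$-code of size
$$D\lceil\log_2(2nM+1)\rceil+O\big(1+b\delta/\lambda+b\delta^2/\lambda^2\big).$$
Its memory can be updated from the deleted points alone. After any sequence of deletions, it is a function of the retained points, their positions, and randomness independent of the data.

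*Proof:* Store $\sum_iv(z_i)$ and a record with $\mu_i=a/n$ and $p_i=1/(1+a)$, where $a=2\delta/\lambda$. Write both $i$ and $z_i$ for each occurrence of $i$. The size follows from (3). To delete position $i$, subtract $v(z_i)$ from the sum and erase $z_i$ from the record.

The decoder uses $g_i=\frac12+(\ell_{z_i}-\sum_jv_j(z_i)\phi_j)/(2\delta)$ at retained positions and $g_i=\frac12$ at erased ones. It takes $R=\mathsf G(Q,\sum_j\bar v_j\phi_j/(n\lambda))$, where $\bar v$ is the current sum. Theorem 3 and (1) give the law (2). The positions in the record were drawn independently of the data. ∎

Taking $D=0$ and $\delta=1$ covers every loss in $[0,1]$ with $O(b/\lambda^2)$ bits. At the other extreme, suppose the losses have uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\mathcal M$, and $\lambda\ge1/n$. Their Chebyshev coefficients decay geometrically, so truncation and rounding achieve $\delta=\lambda/b$ with $D=O(\Lambda^d)$ and $\log M=O(\Lambda)$. Such posteriors admit exact unlearning of any number of points from $O(\Lambda^{d+1})$ expected bits, without convexity or a finite-dimensional sufficient statistic.

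## V. Conclusions and Final Remarks

The minimax memory needed to unlearn from a Gibbs algorithm without the retained data has been determined up to constants for bounded and Hölder losses. For strongly convex losses, it has been determined as a function of the number of deletions, up to logarithmic factors. The upper bounds have zero error, while the lower bounds hold against arbitrary encodings with constant error.

Exactness here refers to the law of one released model, for a request chosen independently of the encoder's randomness. Several independent models, or requests that depend on earlier outputs, are handled by using an independent memory for each release. The results count bits. The decoder must still draw from Gibbs measures built from the stored information, and no bound on the time for such draws is claimed. The constants grow with $d$, except in the code for $s=0$.

The logarithmic gap in Theorem 2 and the optimal dependence of the constants on $d$ remain open.
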